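\documentclass[10pt]{article}
\usepackage[a4paper,hmargin=27mm,vmargin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Fw}{F_{\mathrm{weighted}}}
\title{Effective dimension determines the budget for weighted selection\\in vector-valued regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
We determine, with the sharp leading constant, how many weighted examples
least squares needs to reach excess loss $\eps$, for every input dimension
$d$ and every residual covariance $R$. With $\nu=\tr R(R+\eps I)^{-1}$, the
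worst-case budget lies between $d\nu$ and $d\nu+O(d(1+\nu)^{4/5})$.
The implied constant is absolute. The upper bound comes from a selection
theorem for a vector mean and a matrix mean together: the first costs its
effective dimension, and the second adds only $O(d)$ points at fixed accuracy.
Its proof uses a random walk on weights and penalties, a determinant
certificate for the support size, and a spectral barrier.
The exponent $4/5$ is not claimed to be optimal.
\end{abstract}

\section{Problem and result}
Hanneke, Moran, Shlimovich and Yehudayoff~\cite{open,erms} asked how well
least squares can do when it is trained on $n$ weighted examples from a
dataset. For $d$ inputs and $m$ outputs, Zhang~\cite{zhang} showed that exact
recovery takes $(m+1)d$ examples, and found the worst loss ratio $\Fw(d,m,n)$
when $n=d$, $n=(m+1)d-1$ or $d=1$. More values are known for
$m=1$~\cite{zhangscalar,liuwang}; see also~\cite{borodow} on the role of labels.
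Volkov~\cite{volkov} improved the bound on $\Fw(2,2,3)$ with an estimate that
depends on the whole residual covariance rather than its trace.
We pursue that dependence in all dimensions and identify the function of the
covariance that governs the budget.

Let $D=((x_i,y_i))_{i=1}^N$ be a finite sequence in $\R^d\times\R^m$, with loss
$L_D(W)=N^{-1}\sum_i\|Wx_i-y_i\|^2$. Let $W^\circ$ be a minimizer and $L_D^*$
the minimum. The residuals $\rho_i=W^\circ x_i-y_i$ have covariance
\[
 R=N^{-1}\sum_i\rho_i\rho_i^\top,\qquad \tr R=L_D^*.
\]
Given a probability vector $c$, the learner returns the minimizer
$\widehat W_c$ of $\sum_ic_i\|Wx_i-y_i\|^2$ of least Frobenius norm.
Write $n_d(R,\eps)$ for the least $n$ such that every dataset with $d$ inputs
and residual covariance $R$ satisfies
\[
 \inf_{|\supp c|\le n}L_D(\widehat W_c)\le L_D^*+\eps.
\]
The effective dimension of a positive semidefinite matrix at scale $\eps>0$ is
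\[
 \nu(R,\eps)=\tr R(R+\eps I)^{-1}=\sum_j\frac{\lambda_j(R)}{\lambda_j(R)+\eps}.
\]
\begin{theorem}\label{main}
There is an absolute constant $C\ge1$ such that for all $d,m\ge1$, all
$m\times m$ matrices $R\succeq0$, all $\eps>0$ and all $0<\eta\le1$, with
$\nu=\nu(R,\eps)$,
\begin{equation}\label{twosided}
 n_d(R,\eps)\ge d\nu,\qquad n_d\bigl(R,(1+\eta)\eps\bigr)\le d\nu+Cd\eta^{-4}.
\end{equation}
In particular,
\begin{equation}\label{law}
 d\nu\le n_d(R,\eps)\le d\nu+(C+1)\,d\,(1+\nu)^{4/5}.
\end{equation}
\end{theorem}

Thus $n_d(R,\eps)=(1+o(1))d\nu$ as $\nu\to\infty$, uniformly in $d$, $m$ and $R$.
At least $d$ examples are always needed, so $n_d(R,\eps)=\Theta(d(1+\nu))$ for
all parameters. For comparison, the label-oblivious selection of Chen and
Price~\cite{chenprice} uses on the order of $d(1+\tr R/\eps)$ examples.
If $\lambda_j(R)=j^{-2}$, Theorem~\ref{main} lowers this to
$O(d/\sqrt\eps)$ for $\eps\le1$. If $\lambda_j(R)=2^{-j}$ and
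$m\ge\log_2(1/\eps)$, the budget is $(1+o(1))\,d\log_2(1/\eps)$ as $\eps\to0$.

A weighted fit is accurate when the selected gradient is small and the
selected design is close to the full one. The next theorem achieves both with
the same weights, and the two costs add. Unmarked matrix norms are operator
norms.
\begin{theorem}\label{joint}
Let $p_1,\dots,p_N>0$ have sum one. Let $g_i$ be vectors in a Euclidean space
and $H_i\succeq0$ be $d\times d$ matrices, with
\[
 \sum_ip_ig_i=0,\qquad \sum_ip_ig_ig_i^\top=K,\qquad \sum_ip_iH_i=I_d.
\]
For $\eps>0$ and $0<\eta,\beta\le1$ there are weights $q_i\ge0$ such that
\[
 \Bigl\|\sum_iq_ig_i\Bigr\|^2\le(1+\eta)\eps,\qquad
 \Bigl\|\sum_iq_iH_i-I_d\Bigr\|\le\beta,\qquad
 |\supp q|\le\nu(K,\eps)+\frac{C_0d}{\eta^2\beta^2},
\]
where $C_0$ is an absolute constant.
\end{theorem}

Each half has been studied separately. The matrix condition is spectral
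sparsification~\cite{bss,silva}, and $g_i=0$, $\eta=1$ recovers its
$O(d/\beta^2)$ bound. The vector condition is kernel quadrature. There,
Bach~\cite{bach} obtained squared error $O(\eps)$ from $O(\nu\log\nu)$ points
with signed weights, and volume sampling gives sharper signed
bounds~\cite{bbc}. Spectral bounds with nonnegative weights are proved
in~\cite{hol,nsu}. Treating the entries of $H_i$ as further exact moments can
cost $d(d+1)/2$ points, which exceeds $d\nu$ when $d>2\nu$.
We must therefore control the matrix at linear cost, keep the weights
nonnegative, and lose no constant factor in the effective dimension.

\section{Penalized weights and the determinant certificate}
In Sections~2--5 the data of Theorem~\ref{joint} are fixed, as is a number $z>1$.
A \emph{state} consists of a nonempty index set $S$, weights $q_i>0$ and
penalties $\gamma_i\ge0$ for $i\in S$, such that
\[
 M=A+\Gamma\succ0,\qquad\text{where } A=(g_i^\top g_j)_{i,j\in S},\quad
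 \Gamma=\diag(\gamma_i).
\]
Put $V=M^{-1}$ and $V'=(zA+\Gamma)^{-1}\preceq V$, and define
\[
 J=q^\top Mq,\qquad P=\frac{\det(zA+\Gamma)}{\det(A+\Gamma)},\qquad
 \pi_i=\gamma_iV_{ii},\qquad \kappa_i=\frac{q_i^2}{V_{ii}}.
\]
Since $\Gamma\preceq M$, we have $0\le\pi_i\le1$. Moreover
\begin{equation}\label{Jsplit}
 J=\Bigl\|\sum_iq_ig_i\Bigr\|^2+\sum_i\pi_i\kappa_i,\qquad
 \kappa_i=\min\{h^\top Mh:h\in\R^S,\ h_i=q_i\}.
\end{equation}
So $J$ bounds the error, and $\kappa_i$ is the least quadratic cost of
cancelling the weight $q_i$.

These definitions are suggested by the known link between determinantal
sampling and ridge regression; see~\cite{dkm}. If $\Gamma\succ0$ and a subset
$T$ is drawn with probability proportional to $\det A_T/\det\Gamma_T$, then
$\pi_i=\Pr(i\notin T)$ and $P=\E z^{|T|}$. The proofs do not use this
interpretation.

\begin{lemma}\label{certificate}
Every state satisfies $\sum_i\pi_i\ge|S|-\log_zP$. Removing an index from $S$
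does not increase $P$. The initial state
\[
 S=\{1,\dots,N\},\qquad q_i=p_i,\qquad \gamma_i=z\eps/p_i
\]
has $J=z\eps$ and $P\le z^{\nu(K,\eps)}$.
\end{lemma}
\begin{proof}
The eigenvalues $t_j$ of $V^{1/2}AV^{1/2}$ lie in $[0,1]$ and have sum
$\tr(AV)=|S|-\sum_i\pi_i$. Convexity of $t\mapsto z^t$ gives
\[
 P=\prod_j\bigl(1+(z-1)t_j\bigr)\ge z^{\sum_jt_j},
\]
which is the first claim. By Cramer's rule, removing $i$ multiplies $P$ by
$V'_{ii}/V_{ii}\le1$.

In the initial state, centering gives $J=\sum_i\gamma_ip_i^2=z\eps$.
The matrices $\Gamma^{-1/2}A\Gamma^{-1/2}$ and $K/(z\eps)$ have the same
nonzero eigenvalues. With $\lambda_j=\lambda_j(K)$ and
$s_j=\lambda_j/(\lambda_j+\eps)$, convexity of $s\mapsto z^{-s}$ gives
\[
 \frac1P=\prod_j\frac{1+\lambda_j/(z\eps)}{1+\lambda_j/\eps}
 =\prod_j\Bigl(1-s_j+\frac{s_j}z\Bigr)\ge z^{-\nu(K,\eps)}.\qedhere
\]
\end{proof}

The basic move changes the weights along a line and adjusts one penalty at
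the same time.
\begin{lemma}\label{move}
Let $i\in S$ and $h\in\R^S$ satisfy $h_i=q_i$ and $q^\top Mh=0$.
For $\sigma<1$, make the replacements
\[
 q\longmapsto q-\sigma h,\qquad
 \gamma_i\longmapsto\gamma_i+\frac{\sigma}{(1-\sigma)V_{ii}}.
\]
For $\sigma=1$, replace $q$ by $q-h$ and remove $i$. Then $M$ remains positive
definite, and the new values of $J$ and $P$ are
\begin{equation}\label{update}
 J(\sigma)=J+\sigma\kappa_i+\sigma^2\bigl(h^\top Mh-\kappa_i\bigr),\qquad
 P(\sigma)=P\Bigl(1-\sigma+\sigma\frac{V'_{ii}}{V_{ii}}\Bigr).
\end{equation}
For $\sigma<1$, the new penalty is nonnegative exactly when
$\pi_i+\sigma(1-\pi_i)\ge0$.
\end{lemma}
\begin{proof}
Let $\sigma<1$ and let $\xi$ be the change in $\gamma_i$. Then
$1+\xi V_{ii}=1/(1-\sigma)>0$, so $M+\xi e_ie_i^\top\succ0$. Orthogonality gives
\[
 J(\sigma)=J+\sigma^2h^\top Mh+\xi(1-\sigma)^2q_i^2
 =J+\sigma^2h^\top Mh+\sigma(1-\sigma)\kappa_i.
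\]
The rank-one determinant formula gives
$P(\sigma)=P(1+\xi V'_{ii})/(1+\xi V_{ii})$. These are the identities
\eqref{update}. For $\sigma=1$ they follow from orthogonality and Cramer's rule.
The last claim is the inequality $\gamma_i+\xi\ge0$ multiplied by
$(1-\sigma)V_{ii}$.
\end{proof}

If $\sigma$ is random with mean zero, then $P$ is preserved in expectation.
The expected increase of $J$ involves only the amount by which $h^\top Mh$
exceeds its minimum $\kappa_i$. This cancellation is the source of the sharp
constant.

\section{A cheap direction always exists}
To protect the design, $h$ must also be small under a given linear map $Y$.
We show that this can be arranged at a cost much smaller than the typical
$\kappa_i$. The trace estimate \eqref{traceQ} adapts the largest-dual-vector
argument in Volkov's planar lemma~\cite[Lemma~2]{volkov}.

\begin{lemma}\label{direction}
Consider a state with $\sum_i\pi_i\ge k$, and let $0<\omega\le1$ satisfy
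$\omega k\ge16$. Let $\mathcal L\subseteq\R^S$ be a subspace of codimension at
most two. Let $Y$ be a linear map from $\R^S$ to a Euclidean space with
$\sum_jq_j\|Ye_j\|\le1$. Put $\theta=2J/k$.
Then there are $i\in S$ and $h\in\mathcal L$ with $h_i=q_i$ and
$\|Yh\|\le8/(\omega k)$ for which one of the following holds:
\begin{enumerate}
\item[\rm(a)] $h^\top Mh\le\omega\theta$;
\item[\rm(b)] $\gamma_i>0$, $\kappa_i\le\theta$ and
$h^\top Mh\le\kappa_i+\omega\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set $\zeta=\omega\theta$, $\Delta=\omega k/8\ge2$ and
$Q=\zeta\Delta^2Y^\top Y$. Let the columns of $B$ be a basis of $\mathcal L$,
and put
\[
 \widetilde V=B\bigl(B^\top(M+Q)B\bigr)^{-1}B^\top.
\]
Then $\widetilde V(M+Q)\widetilde V=\widetilde V$ and
$\tr((M+Q)\widetilde V)=\dim\mathcal L$. Also $0\preceq\widetilde V\preceq V$,
because
$v^\top\widetilde Vv=\max_{h\in\mathcal L}\,(2v^\top h-h^\top(M+Q)h)$. Define
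\[
 \widetilde\kappa_j=\frac{q_j^2}{\widetilde V_{jj}}
 =\min\{h^\top(M+Q)h:h\in\mathcal L,\ h_j=q_j\},
\]
with value $+\infty$ when $\widetilde V_{jj}=0$. Let
$\mathcal G=\{i:\gamma_i>0,\ \kappa_i\le\theta\}$.

If some $\widetilde\kappa_i\le\zeta$, its minimizer satisfies (a) and
$h^\top Qh\le\zeta$. If $\widetilde\kappa_i\le\kappa_i+\zeta$ for some
$i\in\mathcal G$, its minimizer satisfies (b), and again $h^\top Qh\le\zeta$
since $h^\top Mh\ge\kappa_i$. In both cases $\|Yh\|\le1/\Delta$, as required.

Suppose that neither happens. The first failure gives, for every $j$,
\[
 \zeta\Delta^2\|Y\widetilde Ve_j\|^2=(\widetilde VQ\widetilde V)_{jj}
 \le\widetilde V_{jj}<q_j^2/\zeta.
\]
Thus $\|Y\widetilde Ve_j\|\le q_j/(\zeta\Delta)$, and
\begin{equation}\label{traceQ}
 \tr(Q\widetilde V)=\zeta\Delta^2\sum_j\langle Ye_j,Y\widetilde Ve_j\rangle
 \le\Delta\sum_jq_j\|Ye_j\|\le\Delta.
\end{equation}
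Since $\Gamma\preceq M$ and $V-\widetilde V\succeq0$, it follows that
\begin{equation}\label{blocked}
 \tr\bigl(\Gamma(V-\widetilde V)\bigr)\le\tr\bigl(M(V-\widetilde V)\bigr)
 =|S|-\dim\mathcal L+\tr(Q\widetilde V)\le2+\Delta\le2\Delta.
\end{equation}

By \eqref{Jsplit}, the indices with $\kappa_i>\theta$ have total $\pi$-mass at
most $J/\theta=k/2$. Those with $\gamma_i=0$ have none. Hence
$\sum_{i\in\mathcal G}\pi_i\ge k/2$, and the second failure gives
\[
 \tr\bigl(\Gamma(V-\widetilde V)\bigr)
 \ge\sum_{i\in\mathcal G}\pi_i\Bigl(1-\frac{\kappa_i}{\widetilde\kappa_i}\Bigr)
 >\frac k2\cdot\frac{\zeta}{\theta+\zeta}\ge\frac{\omega k}4=2\Delta.
\]
This contradicts \eqref{blocked}.
\end{proof}

\section{Control of the design}
For any coefficient vector $h$, write $U(h)=\sum_jh_jH_j$. We use the smoothed
largest eigenvalue of Allen-Zhu, Liao and Orecchia~\cite{alo}, a form of the
barrier of~\cite{bss}. Lau, Wang and Zhou~\cite{lwz} used it to steer a walk
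on sparsifier weights. The following estimate is of the same kind.

\begin{lemma}\label{barrier}
There is a function $\psi$ on symmetric $d\times d$ matrices, with
$\psi(U)\ge\|U-I\|$ and $\psi(I)=\beta/2$, that has the following property.
For every state with $U(q)\preceq2I$ there are a linear functional $\varphi$
and a linear map $Y$ on $\R^S$ such that $\sum_jq_j\|Ye_j\|\le1$ and
\[
 \psi\bigl(U(q+h)\bigr)\le\psi\bigl(U(q)\bigr)+\frac{256d}{\beta}\|Yh\|^2
 \quad\text{whenever}\quad\varphi(h)=0,\quad\|Yh\|\le\frac{\beta}{64d}.
\]
\end{lemma}
\begin{proof}
Write $X^\pm=\diag(X,-X)$ and $X^+=\diag(X,X)$. Put $s=\sqrt{2d}$,
$\alpha=\beta/(4s)$ and
\[
 \psi(U)=\min_{b>\|U-I\|}\Bigl[b+\alpha^2\tr\bigl(bI-(U-I)^\pm\bigr)^{-1}\Bigr].
\]
The bracket tends to infinity at both ends of the interval, so the minimum is
attained. Clearly $\psi(U)\ge\|U-I\|$, and $\psi(I)=2\alpha s=\beta/2$.

Take the minimizing $b$ for $U=U(q)$ and set $T=\alpha(bI-(U-I)^\pm)^{-1}$.
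Stationarity in $b$ gives $\tr T^2=1$, and hence $\tr T\le s$. With $X=U(h)^\pm$,
define
\[
 \varphi(h)=\tr(T^2X),\qquad
 Yh=\Bigl(\frac{T^{1/2}XT^{1/2}}{4s},\ \frac{TXT^{1/2}}{4\sqrt s}\Bigr),
\]
using the Frobenius inner product in both components. The factorization
$H_j^\pm=(H_j^+)^{1/2}I^\pm(H_j^+)^{1/2}$ gives
\[
 \|T^{1/2}H_j^\pm T^{1/2}\|_F\le\tr(TH_j^+),\qquad
 \|TH_j^\pm T^{1/2}\|_F\le\sqrt{\tr(T^2H_j^+)\tr(TH_j^+)}.
\]
As $\sum_jq_jH_j^+\preceq2I$, the $q$-weighted sums of these bounds are at most
$2s$ and, by Cauchy--Schwarz, $2\sqrt s$. Therefore $\sum_jq_j\|Ye_j\|\le1$.

Now let $h$ satisfy the two conditions, and put $Z=T^{1/2}XT^{1/2}/\alpha$. Then
$\|Z\|\le(4s/\alpha)\|Yh\|=(32d/\beta)\|Yh\|\le1/2$. In particular
\[
 bI-(U(q+h)-I)^\pm=\alpha T^{-1/2}(I-Z)T^{-1/2}\succ0,
\]
so the same $b$ is admissible for $U(q+h)$. Using $(I-Z)^{-1}\preceq I+Z+2Z^2$,
\begin{align*}
 \psi(U(q+h))-\psi(U(q))&\le\alpha\tr(TZ)+2\alpha\tr(TZ^2)\\
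 &=\varphi(h)+\frac2\alpha\|TXT^{1/2}\|_F^2
 \le\frac{32s}{\alpha}\|Yh\|^2=\frac{256d}\beta\|Yh\|^2.\qedhere
\end{align*}
\end{proof}

\section{The selection walk}
\begin{proof}[Proof of Theorem~\ref{joint}]
Fix the parameters
\[
 a=\frac\eta{100},\qquad z=e^a,\qquad
 n_0=\Bigl\lceil\nu(K,\eps)+\frac3a\Bigr\rceil,\qquad
 k_0=\Bigl\lceil\frac{2^{19}d}{a^2\beta^2}\Bigr\rceil,\qquad
 \omega_k=a\Bigl(\frac{k_0}k\Bigr)^{1/4}.
\]
Call $k=|S|-n_0$ the \emph{level} of a state. Start from the initial state of
Lemma~\ref{certificate}, and stop as soon as
\begin{equation}\label{stop}
 k\le k_0,\qquad\text{or}\quad P>z^{n_0},\qquad\text{or}\quad\psi(U(q))>\beta.
\end{equation}

\emph{One step.} Before stopping, Lemma~\ref{certificate} gives
$\sum_i\pi_i\ge k$, and $\psi\le\beta$ gives $U(q)\preceq2I$. Also $\omega_k\le1$
and $\omega_kk\ge ak_0\ge512d/\beta$. Take $\varphi,Y$ from Lemma~\ref{barrier}.
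Apply Lemma~\ref{direction} with $\omega=\omega_k$ and
\[
 \mathcal L=\{h:q^\top Mh=0,\ \varphi(h)=0\}.
\]
It supplies $i$ and $h$ with $\|Yh\|\le8/(\omega_kk)\le\beta/(64d)$.
Let $\sigma_+$ be the largest $\sigma$ with $q-\sigma h\ge0$. Since $h_i=q_i$,
we have $0<\sigma_+\le1$, and some weight vanishes at $\sigma_+$.

In case (a), set $\sigma=\sigma_+$, replace $q$ by $q-\sigma h$, and keep the
penalties. This increases $J$ by $\sigma^2h^\top Mh$.

Otherwise (b) holds. Let $-\sigma_-$ be the least $\sigma\ge-1$ with
$q-\sigma h\ge0$ and $\pi_i+\sigma(1-\pi_i)\ge0$. As $\pi_i>0$, we have
$0<\sigma_-\le1$. Choose $\sigma=\sigma_+$ with probability
$\sigma_-/(\sigma_++\sigma_-)$, and $\sigma=-\sigma_-$ otherwise, so that
$\sigma$ has mean zero. Make the move of Lemma~\ref{move}.

In either case, finish by removing all indices of weight zero. This leaves
$J$ and $U(q)$ unchanged and does not increase $P$. Some weight survives,
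because $q^\top M(q-\sigma h)=J>0$. The result is again a state.

\emph{Number of steps.} Every step removes an index, or sets a positive
penalty to zero, or has $\sigma=-1$. A zero penalty is never changed, so each
of the first two events occurs at most $N$ times. The third has conditional
probability at most $1/2$. The expected number of steps is therefore at most
$4N$, and the walk stops almost surely.

Conditionally on the past, each step satisfies
$\E\sigma^2\le2\Pr(\sigma=\sigma_+)$. This is immediate in case (a). In case
(b) it follows from $\E\sigma^2=\sigma_+\sigma_-$ and
$\sigma_+(\sigma_++\sigma_-)\le2$. A step with $\sigma=\sigma_+$ lowers the
level, and the level never rises. At most one such step starts from each
level, whence
\begin{equation}\label{clock}
 \E\sum_{\text{steps starting at level }k}\sigma^2\le2\qquad(k>k_0).
\end{equation}

\emph{The certificate.} By \eqref{update} and Lemma~\ref{certificate}, $P$ is
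a nonnegative supermartingale whose initial value is at most
$z^{\nu(K,\eps)}\le e^{-3}z^{n_0}$. Its final value exceeds $z^{n_0}$ with
probability at most $e^{-3}$.

\emph{The design.} Lemma~\ref{barrier}, applied to $-\sigma h$, bounds the
increase of $\psi$ in one step by $2^{14}d\sigma^2/(\beta\omega_k^2k^2)$.
By \eqref{clock}, the sum of these nonnegative bounds has expectation at most
\[
 \frac{2^{15}d}{\beta a^2\sqrt{k_0}}\sum_{k>k_0}k^{-3/2}
 \le\frac{2^{16}d}{\beta a^2k_0}\le\frac\beta8.
\]
Since $\psi$ starts at $\beta/2$, its final value exceeds $\beta$ with
probability at most $1/4$.

\emph{The error.} Put $\chi=\sigma\kappa_i/J$ in case (b) and $\chi=0$ in case
(a). Then $\chi$ has conditional mean zero and $|\chi|\le2|\sigma|/k$.
By Lemma~\ref{direction}, \eqref{update} and $\log(1+t)\le t$, one step
increases $\log J$ by at most
\[
 \chi+2\sigma^2\omega_k/k.
\]
Sum over all steps. Orthogonality of martingale increments and \eqref{clock} give
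\[
 \E\Bigl(\sum\chi\Bigr)^2\le\sum_{k>k_0}\frac8{k^2}\le\frac8{k_0}\le2^{-16}a^2,
 \qquad
 \E\sum\frac{2\sigma^2\omega_k}k\le4ak_0^{1/4}\sum_{k>k_0}k^{-5/4}\le16a.
\]
Outside an event of probability $2^{-16}+1/4$, the two sums are at most $a$
and $64a$. As $J$ starts at $e^a\eps$, its final value is then at most
$e^{66a}\eps=e^{0.66\eta}\eps\le(1+\eta)\eps$.

\emph{Conclusion.} The exceptional probabilities add to less than $3/5$.
Outside these events, the walk has stopped by the first condition in
\eqref{stop}, so
\[
 |S|\le n_0+k_0\le\nu(K,\eps)+C_0d/(\eta\beta)^2.
\]
The final weights satisfy $\|U(q)-I\|\le\psi(U(q))\le\beta$, and
$\|\sum_iq_ig_i\|^2\le J\le(1+\eta)\eps$ by \eqref{Jsplit}.
\end{proof}

\section{The budget for regression}
\begin{proof}[Proof of the upper bounds in Theorem~\ref{main}]
Losses depend only on the restriction of $W$ to the span of the inputs.
If that span is zero, any one example suffices. Otherwise, since the claimed
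budget increases with $d$, we may replace $\R^d$ by the span and assume that
$\Sigma=N^{-1}\sum_ix_ix_i^\top\succ0$.

We use the $d$-dimensional version of the residual frames
of~\cite{zhang,volkov}. Put $v_i=(N\Sigma)^{-1/2}x_i$. For the indices with
$x_i\ne0$, set
\[
 p_i=\|v_i\|^2/d,\qquad u_i=v_i/\sqrt{p_i},\qquad w_i=\rho_i/\sqrt{Np_i}.
\]
Then $\sum_ip_i=1$ and $\|u_i\|^2=d$. Whitening and the normal equations give
\[
 \sum_ip_iu_iu_i^\top=I_d,\qquad\sum_ip_iw_iu_i^\top=0,\qquad
 R'=\sum_ip_iw_iw_i^\top\preceq R.
\]
Thus $g_i=w_i\otimes u_i$ and $H_i=u_iu_i^\top$ satisfy the hypotheses of
Theorem~\ref{joint}, with $K=\sum_ip_i\,w_iw_i^\top\otimes u_iu_i^\top$.

The function $\nu(\cdot,\eps)$ is concave, monotone and invariant under
orthogonal conjugation. For a uniformly random orthogonal matrix $O$ we have
$\E\,Ou_iu_i^\top O^\top=I_d$. The mean of $(I\otimes O)K(I\otimes O)^\top$ is
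therefore $R'\otimes I_d$, and
\begin{equation}\label{twirl}
 \nu(K,\eps)\le\nu(R'\otimes I_d,\eps)\le d\,\nu(R,\eps).
\end{equation}

Apply Theorem~\ref{joint} with both accuracy parameters equal to $\eta/5$.
By \eqref{twirl}, the resulting $q$ has support at most
$d\nu+625C_0d\eta^{-4}$. Select the original examples with weights $c_i$
proportional to $q_i/p_i$. In the coordinates $\Theta=(W-W^\circ)\Sigma^{1/2}$,
\[
 L_D(W)-L_D^*=\|\Theta\|_F^2,\qquad Wx_i-y_i=\sqrt{Np_i}\,(\Theta u_i+w_i).
\]
The learner thus minimizes $\sum_iq_i\|\Theta u_i+w_i\|^2$. Since
$U(q)\succeq(1-\eta/5)I$, the only minimizer is
$\Theta=-(\sum_iq_iw_iu_i^\top)U(q)^{-1}$, and
\[
 L_D(\widehat W_c)-L_D^*\le\frac{1+\eta/5}{(1-\eta/5)^2}\,\eps\le(1+\eta)\eps.
\]
This proves the upper bound in \eqref{twosided}. To obtain \eqref{law}, apply
it at scale $\eps/(1+\eta)$. Then use $\nu(R,\eps/(1+\eta))\le(1+\eta)\nu$ and
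take $\eta=(1+\nu)^{-1/5}$.
\end{proof}

For the lower bound we keep Zhang's axial layout~\cite{zhang}. We replace his
regular simplex by a distribution tuned to $R$ and $\eps$, for which the error
has a lower bound that is linear in the number of selected points.

\begin{lemma}\label{hard}
Let $R\succeq0$ have rank $r\ge1$, and let $\eps>0$ and $\nu=\nu(R,\eps)$.
There are a number $\mu>0$ and a centered distribution on $2r$ points with
covariance $R$ such that every convex combination $\bar\rho$ of at most $n$ of
these points satisfies
\[
 \|\bar\rho\|^2\ge\eps+\mu(\nu-n).
\]
\end{lemma}
\begin{proof}
Identify the range of $R$ with $\R^r$ so that
$R=\diag(\lambda_1,\dots,\lambda_r)$. Choose $\mu$ so that the numbers
\[
 p_j=\frac{\mu\lambda_j}{(\lambda_j+\eps)^2}
\]
have sum one. Put $f=(\sqrt{p_j})_j$ and $\Pi=I-ff^\top$. Give each of the
vectors $\tau_{j,\pm}=(e_j/\sqrt{p_j}-f)\pm f$ probability $p_j/2$. They have
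mean zero and covariance $\Pi+ff^\top=I$, and
$\Pi\tau_{j,\pm}=e_j/\sqrt{p_j}-f$.

The symmetric matrices $\Pi R\Pi$ and $R^{1/2}\Pi R^{1/2}$ have the same
eigenvalues, and the second is at most $R$. Hence $\Pi R\Pi\preceq O^\top RO$
for some orthogonal $O$. Define $\rho_{j,\pm}=R^{1/2}O\tau_{j,\pm}$. These
points are centered with covariance $R$.

Consider a convex combination that puts total weight $t_j$ on the pair
$\rho_{j,\pm}$. The choice of $O$ and the identity $\sum_j(t_j-p_j)=0$ give
\[
 \|\bar\rho\|^2\ge\sum_j\frac{\lambda_j}{p_j}(t_j-p_j)^2
 =\sum_j\Bigl[\frac{\lambda_j}{p_j}(t_j-p_j)^2-2\eps(t_j-p_j)\Bigr].
\]
If $t_j=0$, the bracket equals $p_j(\lambda_j+2\eps)$. For any $t_j$ it is at
least $-\eps^2p_j/\lambda_j=p_j(\lambda_j+2\eps)-\mu$. At most $n$ of the $t_j$
are nonzero, so
\[
 \|\bar\rho\|^2\ge\sum_jp_j(\lambda_j+2\eps)-\mu n=\eps+\mu\nu-\mu n.\qedhere
\]
\end{proof}

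\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
The case $R=0$ is trivial. Otherwise use the notation of Lemma~\ref{hard}, and
choose $y_0\in\R^m$ with $\|y_0\|^2\ge\eps+\mu\nu$. Take the $2rd$ examples
\[
 \sqrt{rp_j}\,\bigl(e_\ell,\ y_0-\rho_{j,\pm}\bigr),
 \qquad1\le\ell\le d,\quad1\le j\le r.
\]
Here $\Sigma=I_d/d$, every column of $W^\circ$ equals $y_0$, and the residual
covariance is $R$. The excess loss of any $W$ is the average squared distance
of its columns from $y_0$.

Suppose that a selection has $n_\ell$ positive weights on axis $\ell$, with
$\sum_\ell n_\ell\le n$. If $n_\ell\ge1$, column $\ell$ of $\widehat W_c$ is
$y_0-\bar\rho$ for a convex combination $\bar\rho$ of $n_\ell$ points.
If $n_\ell=0$, the minimum-norm rule makes the column zero. In both cases its
squared distance from $y_0$ is at least $\eps+\mu(\nu-n_\ell)$. Averaging,
\begin{equation}\label{lower}
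 L_D(\widehat W_c)-L_D^*\ge\eps+\mu(\nu-n/d).
\end{equation}
The right side does not depend on $c$ and exceeds $\eps$ when $n<d\nu$.
\end{proof}

If also $\|y_0\|^2>d\eps$, no axis can be left out. This gives the bound
$n_d(R,\eps)\ge d$ quoted in Section~1; for $R=0$ use the examples $(e_\ell,y_0)$.

The ratio $\Fw(d,m,n)$ is the supremum over datasets of
$\inf_cL_D(\widehat W_c)/L_D^*$, with $0/0=1$. It is governed by the isotropic
case of Theorem~\ref{main}. Indeed, for $0<k<m$ and $\eps=(1/k-1/m)\tr R>0$,
concavity gives $\nu(R,\eps)\le k$, with equality for scalar $R$. Take $k=n/d$
in \eqref{lower} and $k=n/d-C\eta^{-4}$ in \eqref{twosided}. Datasets with
$R=0$ are recovered from a basis of inputs. For $Cd\eta^{-4}<n<md$ we obtain
\[
 \frac dn-\frac1m\le\Fw(d,m,n)-1
 \le(1+\eta)\Bigl(\frac d{n-Cd\eta^{-4}}-\frac1m\Bigr).
\]

\section{Computation and scope}
The proof of Theorem~\ref{joint} is a randomized procedure. It takes at most
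$4N$ steps in expectation and succeeds with probability above $2/5$, and
success can be checked from its output. Each step uses matrix inverses, a
square root and the scalar convex minimization defining $\psi$. We have not
analyzed finite-precision arithmetic.

The constant $C$ is large, so Theorem~\ref{main} does not decide small cells
such as Zhang's conjecture $\Fw(2,2,3)=13/8$. An additive term of order $d$
in \eqref{law} is necessary. We do not know whether $d\nu+O(d)$ examples
always suffice.

\section*{Use of AI}
An AI model, Claude, found the proofs and wrote the text. They have not been
checked in a proof assistant.

\end{document}
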